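# Efficient Use of Placebo Samples with Rough Nuisance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A placebo sample, which the exposure cannot affect, can be used to remove unmeasured confounding from an observational study. The doubly robust estimator of Ye, Chen and Zhang (2022) is efficient when a product of two nuisance errors is small. This paper shows that the two-by-two structure of the design permits a weaker requirement, and determines that requirement for Hölder nuisance functions of $d$ covariates. We identify an exponent $\sigma$, in which the smoothness of three functions can add, such that uniformly efficient estimation is possible if and only if $\sigma>d/2$. Below this threshold the minimax rate is $n^{-\sigma/d}$, up to logarithmic factors. A stratified and jackknifed entropy balancing estimator attains both results, for every covariate distribution on the cube and without knowledge of the smoothness. In a leading case the smoothness required is $d/6$, compared with $d/2$ under the product condition and $d/4$ for higher-order influence functions. The results extend to differences of any order.

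## 1 Introduction

An observational study can rarely exclude unmeasured confounding. One remedy is to repeat the analysis among subjects whom the exposure cannot affect, and to subtract the association found there. Ye, Chen and Zhang (2022) gave this use of a *placebo sample* a formal basis. Their main result, Theorem 2, states that under positivity, consistency and Donsker conditions a doubly robust estimator satisfies

$$
\hat\theta_{\rm dr}-\theta_0=O_P\big\{n^{-1/2}+(\|\hat\pi_A-\pi_A\|_2+\|\hat\pi_S-\pi_S\|_2)\,\|\hat\mu-\mu\|_2\big\},\tag{1}
$$

and is efficient when the product is $o_P(n^{-1/2})$. Here $\pi_A$ and $\pi_S$ are the propensities for exposure and sample membership, and $\mu$ is the outcome regression. If these functions have Hölder smoothness $\gamma$ in $d$ covariates and are estimated at their minimax rates, the condition becomes $\gamma>d/2$. Sant'Anna and Xu (2023) obtain product conditions for the same functional, which arises in difference-in-differences (DID) with compositional changes.

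How far can this requirement be relaxed? Three lines of work bear on the question. The first corrects the product term by higher-order influence functions or undersmoothing (Robins et al., 2008; Liu et al., 2017; Newey and Robins, 2018; Liu and Li, 2023). Applied to each comparison group, the best of these methods are efficient when propensity and outcome smoothness sum to more than $d/2$, that is, when $\gamma>d/4$. For a single missing-data mean this threshold cannot be lowered (Robins et al., 2009). The second improves the product rate for black-box learners by separating their approximation and stochastic errors (Gu et al., 2026). The third, which is closest to this article, exploits the design. Lipkovitz (2026) shows that the bias becomes a product of three errors if the outcome contrasts between untreated groups, and the odds ratio between the two factors, are constant in the covariates. At minimax nuisance rates, that result also requires $\gamma>d/4$.

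This article allows the contrasts and the odds ratio to be unknown functions, each with its own smoothness. We find the exact efficiency threshold and, up to logarithms, the minimax rate, for every combination of exponents in the model. When the contrasts are no smoother than the other functions, the threshold is that of higher-order influence functions. When they are twice as smooth, it is $\gamma>d/6$. One estimator attains the threshold in all cases.

Several of our tools are borrowed. Entropy balancing is due to Hainmueller (2012), and Zhao and Percival (2017) proved it doubly robust. We use the generalized jackknife (Schucany et al., 1971; Jiao and Han, 2020) and a form of the outlier removal of Dunagan and Vempala (2004). Giving a contrast its own smoothness is familiar from conditional effect estimation (Kennedy et al., 2024). The lower bounds combine the mixtures of Robins et al. (2009) with moment matching (Wu and Yang, 2016; Zeng et al., 2024); see Aronow and Lopatto (2026) for the cost of an irregular design in variance estimation. The new ingredients are a factorization of the bias of entropy balancing across groups, and priors which show that each resulting term is unavoidable.

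## 2 Methods

### 2.1 Identification and decomposition of the bias

We observe $n$ independent copies of $O=(Y,A,S,X)$. The exposure $A$ is binary, $Y=Y^{(A)}$, and $S=0$ marks the placebo sample. The target is
$$\theta_0=E\{Y^{(1)}-Y^{(0)}\mid S=1,A=1\}.$$
The first two assumptions are those of Ye, Chen and Zhang (2022).

**Assumption 1** (Placebo sample). $Y^{(1)}=Y^{(0)}$ whenever $S=0$.

**Assumption 2** (Additive equi-confounding). The difference $E\{Y^{(0)}\mid S=s,A=1,X\}-E\{Y^{(0)}\mid S=s,A=0,X\}$ does not depend on $s$.

Let $I_{sa}$ indicate the group $\{S=s,A=a\}$. Write $p_{sa}(X)=E(I_{sa}\mid X)$, $\omega_{sa}=p_{11}/p_{sa}$ and $\mu_{sa}(X)=E(Y\mid S=s,A=a,X)$. We reparametrize the nuisance functions as

$$
\begin{aligned}
m&=\mu_{10}+\mu_{01}-\mu_{00},& m_A&=\mu_{00}-\mu_{01},& m_S&=\mu_{00}-\mu_{10},\\
f_A&=\log\omega_{10},& f_S&=\log\omega_{01},& f_{SA}&=\log\omega_{00}-f_A-f_S .
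\end{aligned}
$$

Thus $m$ is the mean untreated outcome of the target group, $-m_A$ is the confounding bias, and $m_S$ is the outcome gap between the samples. The function $-f_{SA}$ is the log odds ratio between $S$ and $A$. We call $m_A,m_S,f_{SA}$ the *contrasts*.

Ye, Chen and Zhang show that $\theta_0=E\{Y-m(X)\mid S=1,A=1\}$, with efficient influence function

$$
{\rm EIF}(O)=\frac{1}{E(I_{11})}\Big[I_{11}(Y-m-\theta_0)+\sum_{(s,a)\ne(1,1)}(-1)^{s+a}I_{sa}\,\omega_{sa}(Y-\mu_{sa})\Big].\tag{2}
$$

The bound (1) treats the three comparison groups separately. The following identity displays the cancellation among them.

**Proposition 1.** *Replace $\mu_{sa},\omega_{sa}$ in (2) by bounded working functions $\tilde\mu_{sa},\tilde\omega_{sa}$. Define $\tilde m,\tilde m_A,\tilde m_S$ accordingly, and let $\rho_{sa}=\tilde\omega_{sa}/\omega_{sa}$. If all $p_{sa}$ are positive, the mean of the resulting function is*

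$$
E\big[(m-\tilde m)(1-\rho_{10}-\rho_{01}+\rho_{00})+(m_A-\tilde m_A)(\rho_{00}-\rho_{10})+(m_S-\tilde m_S)(\rho_{00}-\rho_{01})\ \big|\ S=1,A=1\big].
$$

The Supplement contains all proofs. To interpret the identity, write $\rho_{10}=1+\varepsilon_A$, $\rho_{01}=1+\varepsilon_S$ and $\rho_{00}=\rho_{10}\rho_{01}(1+\varepsilon_{SA})$. The error in $m$ is then multiplied by $\varepsilon_A\varepsilon_S+\rho_{10}\rho_{01}\varepsilon_{SA}$. Hence every product of only two errors involves a contrast. When the contrasts carry no error, what remains is the triple product of Lipkovitz (2026). This suggests measuring the smoothness of the six functions separately.

**Assumption 3** (Smoothness). $X\in[0,1]^d$ and $E(Y^4\mid S,A,X)\le M$, where $M\ge1$. The functions $m,m_A,m_S,f_A,f_S,f_{SA}$ have Hölder norm at most $M$, with respective positive exponents $\beta,\beta_A,\beta_S,\alpha_A,\alpha_S,\alpha_{SA}$. These satisfy $\beta\le\min(\beta_A,\beta_S)$ and $\max(\alpha_A,\alpha_S)\le\alpha_{SA}$.

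Let $\mathcal P$ denote the laws satisfying Assumptions 1–3. The distribution of $X$ on the cube is arbitrary, and $\mu_{11}$ need not be smooth. The inequalities among the exponents reflect that a difference of two functions of given smoothness has at least that smoothness. Equal $\alpha$'s and equal $\beta$'s give the usual Hölder model.

There is often reason to expect smoother contrasts. In the diagram with which Ye, Chen and Zhang motivate Assumption 2 (their Figure S1), $S$ and $A$ are independent given $X$, so $f_{SA}=0$. In their first simulation scenario all three contrasts are constant.

Our results depend on the exponents through

$$
\sigma=\min\{\beta+\alpha_A+\alpha_S,\ \ \beta+\alpha_{SA},\ \ \beta_A+\alpha_S,\ \ \beta_S+\alpha_A\}.\tag{3}
$$

### 2.2 Estimation and semiparametric inference

Let $K=\lceil\log n\rceil$ and $N=\lceil\log^{24}n\rceil$. The estimator has three steps.

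*Stratification.* The covariates of $o(n)$ pilot subjects are used to form disjoint strata $R$. Each stratum is part of a dyadic cube, trimmed of high-leverage points. It carries a vector $b=b_R$ of polynomials of degree at most $\lfloor d/2\rfloor$, with first entry 1. Supplement §S1.2 gives the construction. The pilot subjects are then set aside, and $n_R$ and $n_{11}$ count the remaining subjects in stratum $R$ and in group $(1,1)$.

*Balancing.* Let $\mathcal I$ be a set of subjects in one stratum. In each group $(s,a)\neq(1,1)$, find weights $\hat w_i=\exp\{t_{sa}^Tb(X_i)\}$ such that

$$
\sum_{i\in\mathcal I}I_{sa,i}\,\hat w_i\,b(X_i)=\sum_{i\in\mathcal I}I_{11,i}\,b(X_i).\tag{4}
$$

If there is no solution, give that group weight zero. Give group $(1,1)$ weight one, and put
$$F(\mathcal I)=|\mathcal I|^{-1}\sum_{i\in\mathcal I}(-1)^{S_i+A_i}\hat w_iY_i .$$

*Jackknife.* For $j=1,\dots,K$, let $k_j=\lfloor n_R/j^2\rfloor$. Arrange the subjects of $R$ in a circle in their sampling order, and let $F_{R,j}$ be the average of $F$ over the $n_R$ runs of $k_j$ consecutive subjects. Define

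$$
c_j=\prod_{i\ne j}\frac{k_j}{k_j-k_i},\qquad \hat F_R=\sum_{j=1}^Kc_jF_{R,j},\qquad \hat\theta_{\rm eb}=\frac1{n_{11}}\sum_{R:\,n_R\ge N}n_R\hat F_R ,
$$

with $\hat\theta_{\rm eb}=0$ if $n_{11}=0$.

The estimator never fits a contrast. It benefits from smooth contrasts because the weights are exponential. Multiplying a group's covariate density by $\exp(t^Tb)$ leaves its balanced distribution unchanged. The population errors of the three groups are therefore values of one analytic map, evaluated at sums of the approximation errors of $f_A$, $f_S$ and $f_{SA}$. They then cancel in the pattern of Proposition 1. The jackknife removes the additional bias that comes from solving (4) in small strata.

**Theorem 1.** *There is a constant $C$ such that, uniformly over $\mathcal P$,*

$$
\hat\theta_{\rm eb}-\theta_0=\frac1n\sum_{i=1}^n{\rm EIF}(O_i)+o_P(n^{-1/2})+O_P(n^{-\sigma/d}\log^Cn).
$$

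*In particular, if $\sigma>d/2$, then $\sqrt n(\hat\theta_{\rm eb}-\theta_0)\xrightarrow{d}N(0,E\{{\rm EIF}(O)^2\})$, and $\hat\theta_{\rm eb}$ attains the nonparametric efficiency bound.*

For Wald intervals, the plug-in variance estimator needs only bounded, $L_2$-consistent nuisance estimates from independent data. Truncated histograms fitted to the pilot subjects suffice.

We always have $\sigma\ge\beta+\min(\alpha_A,\alpha_S)$, which is the exponent obtained by treating the groups separately. The inequality is strict whenever the inequalities among the exponents in Assumption 3 are strict. Table 1 compares the requirements in a symmetric case.

**Table 1.** Conditions for root-$n$ inference when $m,f_A,f_S$ have smoothness $\gamma$ and the contrasts have smoothness at least $2\gamma$. The first and third rows use minimax nuisance rates.

| Result | Condition |
|---|---|
| Ye, Chen and Zhang (2022), Theorem 2 | $\gamma>d/2$ |
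| Higher-order influence functions, group by group | $\gamma>d/4$ |
| Lipkovitz (2026) | $\gamma>d/4$ and constant contrasts |
| Theorem 1 | $\gamma>d/6$ |

The next theorem shows that neither the threshold nor the exponent can be improved.

**Theorem 2.** *(a) If $\sigma<d/2$, there is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P}P\big\{|\tilde\theta-\theta_0|\ge c\,(n\log n)^{-\sigma/d}\big\}\ge\tfrac14 .
$$

*(b) Suppose $\sigma\le d/2$, and restrict $\mathcal P$ to laws with uniform $X$. The bound in (a) then holds with $n^{-2\sigma/(2\sigma+d)}$ in place of $(n\log n)^{-\sigma/d}$. Moreover, no estimator satisfies $\tilde\theta-\theta_0=n^{-1}\sum_i{\rm EIF}(O_i)+o_P(n^{-1/2})$ uniformly over these laws.*

Thus uniformly efficient estimation is possible exactly when $\sigma>d/2$, even if $X$ is known to be uniform. When the first term attains the minimum in (3), the laws in the proof have all contrasts equal to zero. The two theorems therefore also determine, up to logarithms, the minimax rate over Hölder classes with constant contrasts.

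We note the limits of these results. They concern Hölder classes, whereas (1) applies to general learners. Assumption 3 bounds all four group probabilities away from zero, which is stronger than the positivity used for (1). A logarithmic gap remains between the upper and lower rates when $\sigma\le d/2$. The choice of $N$ serves the asymptotic proof, and we have not studied finite-sample performance.

## 3 Application: A placebo sample within a DID study

A placebo sample is often added to a study that already compares exposed and unexposed subjects before and after a policy. Treatment then requires three conditions: being eligible, being in the exposed group, and being observed in the later period.

More generally, consider $J$ conditions, as in Lipkovitz (2026). Let $D\subseteq[J]=\{1,\dots,J\}$ be the set of conditions that a subject *fails*. We observe $(Y,D,X)$, where $Y$ equals the untreated outcome $Y^{(0)}$ unless $D=\emptyset$. The target is $\theta_0=E\{Y-Y^{(0)}\mid D=\emptyset\}$. Möbius inversion gives unique functions $m_T$ and $f_B$ with

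$$
E\{Y^{(0)}\mid D=G,X\}=\sum_{T\subseteq G}m_T(X),\qquad \omega_G(X):=\frac{P(D=\emptyset\mid X)}{P(D=G\mid X)}=\exp\sum_{\emptyset\ne B\subseteq G}f_B(X).\tag{5}
$$

**Assumption 4.** $m_{[J]}=0$, $X\in[0,1]^d$ and $E(Y^4\mid D,X)\le M$. The remaining $m_T$ and all $f_B$ have Hölder norm at most $M$, with positive exponents $\beta_T$ and $\alpha_B$ that are nondecreasing under inclusion.

For $J=2$ this is the model of §2. For $J=3$, the condition $m_{[J]}=0$ says that any departure from parallel trends is the same in the primary and placebo samples. The influence function and the estimator carry over, with group $\emptyset$ in the role of $(1,1)$ and signs $(-1)^{|D|}$.

**Theorem 3.** *For each fixed $J$, Theorems 1 and 2 hold for the laws satisfying Assumption 4, with*

$$
\sigma=\min_{T\subsetneq[J]}\ \min_{\mathcal B}\Big(\beta_T+\sum_{B\in\mathcal B}\alpha_B\Big),\tag{6}
$$

*where $\mathcal B$ ranges over the partitions of $[J]\setminus T$.*

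For example, let $\beta_T=(|T|+1)\gamma$ and $\alpha_B=|B|\gamma$. Then $\sigma=(J+1)\gamma$, and the threshold is $\gamma>d/(2J+2)$. For a placebo sample within a DID study, it is $d/8$.

---

# Supplement

Section S1 fixes notation and constructs the strata. Section S2 contains the proofs. Theorems 1 and 2 are proved for general $J$, which also proves Theorem 3.

## S1 Additional detail

### S1.1 Notation

Write $\ell=\log n$ and $L=\lfloor d/2\rfloor$. Positive constants $c,C$ depend only on $d,J,M$ and the exponents, and $n$ is large. For a measure $\nu$, we write $\nu(f)=\int f\,d\nu$. The Hölder norm of exponent $\gamma$ bounds all derivatives up to order $\lceil\gamma\rceil-1$, together with the $(\gamma-\lceil\gamma\rceil+1)$-Hölder constants of the derivatives of that order.

Let $I_G=1\{D=G\}$ and $\mu_G=E(Y\mid D=G,X)$. Assumption 4 gives $P(D=G\mid X)\ge c$ and $|\mu_G|\le C$. Since $m_{[J]}=0$, it also gives $m_\emptyset=-\sum_{G\neq\emptyset}(-1)^{|G|}\mu_G$. Hence ${\rm EIF}=(\psi_0-I_\emptyset\theta_0)/P(D=\emptyset)$, where

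$$
\psi_0=I_\emptyset Y+\sum_{G\ne\emptyset}(-1)^{|G|}\{I_G\,\omega_G(Y-\mu_G)+I_\emptyset\mu_G\}.\tag{S1}
$$

### S1.2 Construction of the strata

Let $z(x)$ be the vector of monomials of degree at most $L$. Visit the dyadic side lengths $h\in[n^{-1},n^{-1/(4d)}]$ in increasing order, and perform $\lceil2\ell\rceil$ rounds at each. Every round uses the covariates of a fresh batch of $n_0=\lfloor n/\ell^3\rfloor$ subjects. The pilot therefore has size $O(n/\ell)$.

In a round, consider each dyadic cube of side $h$, and let $V$ be the part of it not yet assigned to a stratum. If $V$ contains $k\ge N$ points of the batch, proceed as follows.

1. Start with all $k$ points retained, and define $\Sigma=k^{-1}\sum_{\rm retained}z(X_i)z(X_i)^T+n^{-4}I$.
2. While some retained point has $z^T\Sigma^{-1}z>\ell^2$, delete one such point and update $\Sigma$, keeping the divisor $k$.
3. Create the stratum $R=\{x\in V:z(x)^T\Sigma^{-1}z(x)\le\ell^2\}$, and put $h_R=h$.
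4. Compute the centered principal components of $z$ over the retained points. Let $b$ consist of the constant 1 and those components with variance at least $n^{-4}$, standardized.

**Lemma S1.** *With probability tending to one, uniformly in the law of $X$, the following hold.*

*(i) Every stratum has $P(R)\ge N\ell^3/(4n)$, $\sup_R|b|\le C\ell$ and $E(bb^T\mid X\in R)\succeq I/2$.*

*(ii) On every stratum, a function with bounded Hölder norm of exponent $\gamma\le L+1$ is uniformly within $C(h_R^\gamma+n^{-1})$ of ${\rm span}(b)$.*

*(iii) The unassigned region has probability at most $\ell^Cn^{-3/4}$, and $\sum_RP(R)h_R^\sigma\le\ell^C(n^{-\sigma/d}+n^{-1})$.*

## S2 Technical proofs

### S2.1 Proof of Proposition 1

Let $E_{11}$ denote expectation given $S=A=1$. Since $p_{sa}\tilde\omega_{sa}=p_{11}\rho_{sa}$, the mean in question is

$$
E_{11}(m-\tilde m)+\sum_{(s,a)\ne(1,1)}(-1)^{s+a}E_{11}\{\rho_{sa}(\mu_{sa}-\tilde\mu_{sa})\}.
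$$

Substitute $\mu_{10}=m+m_A$, $\mu_{01}=m+m_S$ and $\mu_{00}=m+m_A+m_S$, do the same for the working functions, and collect terms. ∎

### S2.2 Proof of Lemma S1

Condition on the earlier rounds. By Chernoff's bound, except with probability $e^{-cN}$, we have $k\ge N$ if $P(V)\ge2N/n_0$, and $k<N$ if $P(V)<N/(2n_0)$.

Given $k\geq N$, the points are independent draws from $P(\cdot\mid V)$. The sets defined by two polynomial inequalities of degree at most $2L$ form a class of bounded VC dimension. By the Vapnik–Chervonenkis inequality, their empirical and true probabilities differ by at most $\ell^{-3}$, except with probability $Ck^Ce^{-ck/\ell^6}$. There are at most $C\ell^2n^d$ pairs of a round and a cube, so all these events hold together with probability tending to one. We work on this event.

(i) Each deletion multiplies $\det\Sigma$ by $1-z^T\Sigma^{-1}z/k\le e^{-\ell^2/k}$. The determinant stays between $n^{-C}$ and $C$, so at most $Ck/\ell$ points are deleted. All retained points lie in $R$. Hence $P(R\mid V)\ge1/2$, which gives the bound on $P(R)$.

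For $x\in R$ and any vector $a$, the Cauchy–Schwarz inequality gives

$$
\{a^Tz(x)\}^2\le\ell^2\big\{{\rm ave}_{\rm retained}(a^Tz)^2+n^{-4}|a|^2\big\}.\tag{S2}
$$

Each entry of $b$ has retained mean square 1 and coefficient norm at most $Cn^2$. Thus $|b|\le C\ell$ on $R$.

The entries of $b$ are orthonormal over the retained points. For a unit vector $a$, the average of $1_R(a^Tb)^2$ over all $k$ points is therefore at least $1-C/\ell$. This function takes values in $[0,C\ell^2]$, and its level sets belong to the VC class above. Integrating over levels shows that its mean under $P(\cdot\mid V)$ is at least $1-C/\ell\ge1/2$. The matrix bound follows.

(ii) A Taylor polynomial at a point of the cube has bounded coefficients and error at most $Ch_R^\gamma$. By (S2), each omitted principal component is at most $C\ell n^{-2}$ in absolute value on $R$. Dropping these components costs at most $n^{-1}$.

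(iii) Each round at least halves $P(V)$ as long as $P(V)\geq 2N/n_0$. After the rounds at side $h$, the unassigned probability is therefore at most $Ch^{-d}\ell^{27}/n$. Taking the largest $h$ proves the first claim.

At each level except the first, the new strata have total probability at most $\min(1,Ch^{-d}\ell^{27}/n)$. With $\sigma'=\min(\sigma,d)$, their contribution to the sum is at most
$$h^{\sigma'}(Ch^{-d}\ell^{27}/n)^{\sigma'/d}=(C\ell^{27}/n)^{\sigma'/d}.$$
The first level contributes at most $(2/n)^\sigma$, and there are $O(\ell)$ levels. ∎

### S2.3 Proof of Theorem 1

Replace each exponent by its minimum with $L+1$. This preserves the ordering, and the new value of $\sigma$ is at least the minimum of the old value and $L+1$. Since $\ell^Cn^{-(L+1)/d}=o(n^{-1/2})$, it suffices to treat exponents at most $L+1$.

Condition on a pilot for which Lemma S1 holds. In the next three lemmas, fix a stratum and write $Q=P(\cdot\mid X\in R)$ and $h=h_R$. All bounds are uniform over strata and over the model.

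**Lemma S2** (Balancing equation). *Let $\nu$ be a positive measure on $R$ with $\nu(1)\le C$ and $\nu(bb^T)\succeq cI$. There are constants $c_1,c_2>0$ such that the following holds with $\varrho=c_1\ell^{-3}$. If $\zeta$ is a holomorphic map on the complex ball $\{|t|<2\varrho\}$ with supremum norm $\|\zeta\|<c_2\varrho$, then*

$$
\nu\{b(e^{t^Tb}-1)\}+\zeta(t)=0
$$

*has a solution with $|t(\zeta)|\le C\|\zeta\|\le\varrho$. The solution is holomorphic in $\zeta$, and is real if $\zeta$ is real on real arguments.*

*Proof.* Consider the map
$$t\mapsto t-\{\nu(bb^T)\}^{-1}\big[\nu\{b(e^{t^Tb}-1)\}+\zeta(t)\big].$$
By Cauchy's estimate, its derivative on $|t|\le\varrho$ has norm at most $C(\ell^3\varrho+\|\zeta\|/\varrho)$. Its value at 0 has norm at most $C\|\zeta\|$. For small $c_1,c_2$, it is a contraction of this ball with factor $1/2$. Its iterates from 0 are holomorphic in $\zeta$ and converge uniformly, which gives all the claims. ∎

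**Lemma S3** (Factorization of the bias). *For $G\ne\emptyset$ there are weights $w_G$, with $\log w_G\in{\rm span}(b)$, such that*
$$Q(I_Gw_Gb)=Q(I_\emptyset b),\qquad \sup_R|w_G/\omega_G-1|=o(1).$$
*Let $\nu_G(\cdot)=Q(I_Gw_G\,\cdot)$, and let $\bar\mu_G$ be the $L_2(\nu_G)$ projection of $\mu_G$ on ${\rm span}(b)$. Define $\psi$ on $R$ by (S1), with $(w_G,\bar\mu_G)$ in place of $(\omega_G,\mu_G)$. Then*

$$
|Q(\psi-\psi_0)|\le\ell^C(h^\sigma+n^{-1}),\qquad Q\{(\psi-\psi_0)^2\}=o(1).
$$

*Proof.* Let $\nu(\cdot)=Q(I_\emptyset\,\cdot)$. For a complex function $u$ on $R$ with $\|u\|_\infty<c\ell^{-4}$, apply Lemma S2 to $\zeta(t)=\nu\{be^{t^Tb}(e^{-u}-1)\}$, and put
$$\mathcal R(u)=\exp\{t(\zeta)^Tb-u\}.$$
The map $\mathcal R$ is holomorphic and bounded by $C$. It satisfies $\mathcal R(0)=1$ and $\nu\{b\,\mathcal R(u)\}=\nu(b)$.

By Lemma S1(ii), $f_B=q_B+u_B$ with $q_B\in{\rm span}(b)$ and $\|u_B\|_\infty\le C(h^{\alpha_B}+n^{-1})$. Define

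$$
\rho_G=\mathcal R\Big(\sum_{\emptyset\ne B\subseteq G}u_B\Big),\qquad w_G=\omega_G\rho_G .
$$

By (5), $\log w_G\in{\rm span}(b)$. Also $Q(I_Gw_Gb)=\nu(\rho_Gb)=\nu(b)$, which is the required balance.

Put $\eta_B=C\ell^4(h^{\alpha_B}+n^{-1})$. This tends to zero because $h\le n^{-1/(4d)}$. The map $(y_B)\mapsto\mathcal R(\sum_By_Bu_B)$ is holomorphic and bounded on the polydisc $|y_B|<1/\eta_B$. By Cauchy's estimate, its coefficient of $\prod_By_B^{j_B}$ has supremum norm at most $C\prod_B\eta_B^{j_B}$.

Let $r_U$ be the sum of the coefficients for which $\bigcup\{B:j_B>0\}=U$. Setting $y_B=1\{B\subseteq G\}$ gives

$$
\rho_G=1+\sum_{\emptyset\ne U\subseteq G}r_U,\qquad \|r_U\|_\infty\le C\sum_{\mathcal C:\ \bigcup\mathcal C=U}\ \prod_{B\in\mathcal C}\eta_B,\tag{S3}
$$

where $\mathcal C$ ranges over families of nonempty sets. In particular, $\rho_G\to1$ uniformly. Möbius inversion gives $r_U=\sum_{G\subseteq U}(-1)^{|U\setminus G|}\rho_G$, so $\nu(b\,r_U)=0$ for $U\neq\emptyset$.

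For any $W\subseteq[J]$, the sum $\sum_{G\supseteq W}(-1)^{|G|}$ equals $(-1)^J$ if $W=[J]$, and is zero otherwise. Using balance, then (5) and (S3), we obtain

$$
Q(\psi-\psi_0)=\sum_{G\ne\emptyset}(-1)^{|G|}\nu\{(\rho_G-1)\mu_G\}=(-1)^J\sum_{T\cup U=[J],\ U\ne\emptyset}\nu(m_Tr_U).
$$

Terms with $T=[J]$ vanish. In the others we may subtract from $m_T$ any element of ${\rm span}(b)$. Hence
$$|\nu(m_Tr_U)|\le C(h^{\beta_T}+n^{-1})\|r_U\|_\infty .$$
Each family $\mathcal C$ in (S3) covers $[J]\setminus T$. Shrinking or removing its members produces a partition of that set. The exponents are positive and monotone, so $\beta_T+\sum_{B\in\mathcal C}\alpha_B\ge\sigma$. This proves the first bound.

For the second bound, $\mu_G$ has oscillation $o(1)$ on $R$ and ${\rm span}(b)$ contains the constants. Thus $\mu_G-\bar\mu_G\to0$ in $L_2(\nu_G)$. For functions of $X$, this norm is equivalent to that of $L_2(Q)$. The bound follows because $w_G-\omega_G\to0$ uniformly and $Y$ has bounded conditional moments. ∎

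**Lemma S4** (Jackknife). *Given $n_R\ge N$, write $\hat F_R=n_R^{-1}\sum_{i:X_i\in R}\psi(O_i)+{\rm rem}_R$. Then*
$$|E({\rm rem}_R\mid n_R)|\le n^{-1},\qquad E({\rm rem}_R^2\mid n_R)\le C\ell^{22}/n_R^2 .$$

*Proof.* Let $Q_k$ be the empirical law of a set $\mathcal I$ of $k$ draws from $Q$, where $k_K\le k\le n_R$. Then $k\ge cn_R/\ell^2\ge c\ell^{22}$. Fix $G\ne\emptyset$, and define $Z=(\zeta,\zeta')$ on $|t|<2\varrho$ by

$$
\zeta(t)=(Q_k-Q)(I_Gw_Ge^{t^Tb}b-I_\emptyset b),\qquad \zeta'(t)=(Q_k-Q)(I_Gw_Ge^{t^Tb}\mu_G).
$$

Thus $Z$ is a mean of $k$ independent, identically distributed, centered elements of a Banach space of bounded holomorphic maps.

By the bounded differences inequality, a centered mean of $k$ independent Euclidean vectors of length at most $a$ has $L_q$ norm at most $Ca\sqrt{q/k}$. Expand the exponential and apply this bound to the terms involving each tensor $b^{\otimes i}$, whose length is at most $(C\ell)^i$. Summing over $i$ gives

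$$
(E\|Z\|^q)^{1/q}\le C\ell\sqrt{q/k},\qquad q\ge2.\tag{S4}
$$

Apply Lemma S2 with the measure $\nu_G$, and define
$$\Phi(Z)=\nu_G(\mu_Ge^{t^Tb})+\zeta'(t)\quad\text{at }t=t(\zeta).$$
This function is holomorphic and bounded on $\|Z\|<c_2\varrho$.

On the event $\mathcal E=\{\|Z\|\le c_2\varrho/2\}$, the weights $w_Ge^{t(\zeta)^Tb}$ solve (4). The weights solving (4) are unique, because two solutions satisfy $\sum_i(w_i-w_i')(\log w_i-\log w_i')=0$. Hence $Q_k(I_G\hat w\mu_G)=\Phi(Z)$ on $\mathcal E$. The constant entry of $b$ gives $Q_k(I_G\hat w)\le1$ in all cases, so $Q_k(I_G\hat w\mu_G)$ is always bounded.

Let $\Phi_j$ be the Taylor polynomial of $\Phi$ at zero of degree $j$. Then

$$
|Q_k(I_G\hat w\mu_G)-\Phi_j(Z)|\le(C\ell^3\|Z\|)^{j+1}.\tag{S5}
$$

On $\mathcal E$, this is Cauchy's estimate for the remainder. Off $\mathcal E$, it follows by bounding the two terms separately, since there $\ell^3\|Z\|\ge c$.

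By (S4), the right side of (S5) has $L_2$ norm at most $C\ell^8/k$ for $j=1$. For $j=K$, its mean is at most $(C\ell^{-6})^{K+1}\le n^{-3}$. The same moment bound gives ${\rm pr}(\mathcal E^c)\le n^{-3}$.

The derivative of $t(\zeta)$ at zero is $\zeta\mapsto-\{\nu_G(bb^T)\}^{-1}\zeta(0)$. Together with balance, this gives
$$\Phi_1(Z)=Q_k\{I_Gw_G(\mu_G-\bar\mu_G)+I_\emptyset\bar\mu_G\}.$$

Next consider the homogeneous Taylor term of degree $i$, where $2\le i\le K$. Expand it as a multilinear form in the observations, and group index tuples by their pattern of ties. A pattern containing an unrepeated index has mean zero. A pattern with $r\le i/2$ distinct indices contributes a constant multiple of $k(k-1)\cdots(k-r+1)/k^i$. Hence $E\{\Phi_K(Z)-\Phi_1(Z)\}$ is a polynomial in $1/k$ of degree at most $K-1$, with no constant term.

It remains to treat the outcome noise. The weights depend only on the variables $(D_i,X_i)$, so $Q_k\{I_G(\hat w-w_G)(Y-\mu_G)\}$ has mean zero. We have $|\hat w-w_G|\le C\ell\|Z\|$ on $\mathcal E$, and $\hat w\le k$ always. The variance of this term is therefore at most
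$$Ck^{-1}(\ell^4/k+k^2n^{-3})\le C\ell^4/k^2 .$$

Summing over $G$, we conclude that $F(\mathcal I)-Q_k\psi$ has $L_2$ norm at most $C\ell^8/k$. Its mean is $\Pi(1/k)+O(n^{-3})$, where $\Pi$ is a polynomial that does not depend on $k$, has degree at most $K-1$, and vanishes at zero.

The $c_j$ are the Lagrange weights for extrapolating from the nodes $1/k_j$ to zero. Hence $\sum_jc_j=1$ and $\sum_jc_j\Pi(1/k_j)=0$. Without rounding in $k_j$, their absolute values would be

$$
\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(K!)^2}{(K-j)!(K+j)!}\le2 .
$$

The unrounded sizes differ by at least $n_R/K^3$, and rounding changes each difference by at most 1. Thus $|c_j|\le2(1-K^3/n_R)^{-K}\le3$.

Every subject appears equally often among the runs of a given length, so the terms $Q_k\psi$ average to the full stratum mean. The remainder has mean $O(Kn^{-3})$ and $L_2$ norm at most $CK\ell^8/k_K\le C\ell^{11}/n_R$. ∎

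*Completion of the proof.* Set $\psi=0$ outside the strata. Let $P_{n'}$ be the empirical law of the $n'=n-o(n)$ subjects outside the pilot. By Lemma S1(i) and Chernoff's bound, all $n_R\ge N$ with probability tending to one.

Given the stratum memberships, the remainders are independent, and there are at most $n/N$ of them. By Lemma S4, $\sum_Rn_R\,{\rm rem}_R$ has conditional mean at most 1 in absolute value and conditional variance $O(n/\ell^2)$. Therefore

$$
\frac1{n'}\sum_Rn_R\hat F_R=P_{n'}\psi_0+(P_{n'}-P)(\psi-\psi_0)+P(\psi-\psi_0)+o_P(n^{-1/2}).
$$

Lemmas S1(iii) and S3 give $P\{(\psi-\psi_0)^2\}=o(1)$, so the second term is $o_P(n^{-1/2})$. They also bound the third term by $\ell^C(n^{-\sigma/d}+n^{-3/4})$.

Subtract $\theta_0P_{n'}I_\emptyset$ and divide by $P_{n'}I_\emptyset=P(D=\emptyset)+O_P(n^{-1/2})$. This gives the stated expansion with leading term $P_{n'}{\rm EIF}$. Since $n'/n\to1$, that term differs from the full sample mean by $o_P(n^{-1/2})$. The central limit theorem gives the last assertion. ∎

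### S2.4 Proof of Theorem 2

Both parts use one construction.

*The laws.* Fix $T$ and $\mathcal B$ attaining (6). Divide $[0,1]^d$ into $H=h^{-d}$ cubes of side $h$, where $h\to0$ is chosen below. Take smooth functions $u,v:[0,1]^d\to[0,1]$ that vanish near the boundary, with $\bar v=\int v>0$ and $u=1$ on the support of $v$. Rescale them to each cube. For a small constant $\epsilon>0$ and $B\in\mathcal B$, put

$$
\delta_0=\epsilon h^{\beta_T},\qquad\delta_B=\epsilon h^{\alpha_B},\qquad\delta=\delta_0\prod_{B\in\mathcal B}\delta_B,\qquad\chi_B(G)=2^{|B|}1\{G\cap B=\emptyset\}-1 .
$$

Thus $\delta=\epsilon^{1+|\mathcal B|}h^\sigma$.

Each cube carries a number $g\ge1$ and signs $\xi_0,(\xi_B)_{B\in\mathcal B}$. On that cube the density of $X$ is proportional to $g$, outcomes take the values $\pm1$, and

$$
P(D=G\mid X)=2^{-J}\prod_{B\in\mathcal B}\{1+\delta_B\xi_Bu\,\chi_B(G)\},\qquad E\{Y^{(0)}\mid D=G,X\}=\delta_0\xi_0v\,1\{G\cap T=\emptyset\}.
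$$

In the treated group, the observed outcome has conditional mean zero. The probabilities sum to one because the blocks are disjoint and each $\chi_B$ averages to zero.

These laws satisfy Assumption 4. Indeed, $m_{T'}=(-1)^{|T'|}\delta_0\xi_0v$ for $T'\subseteq T$, and $m_{T'}=0$ otherwise. In particular $m_{[J]}=0$. The function $f_{B'}$ vanishes unless $B'\subseteq B$ for some $B\in\mathcal B$, and then it equals

$$
\pm\log\frac{1+(2^{|B|}-1)\delta_B\xi_Bu}{1-\delta_B\xi_Bu}.
$$

By scaling and monotonicity of the exponents, all the Hölder norms are at most $C\epsilon\le M$.

*The priors.* Independently in each cube, draw a pair $(g,\phi)$ with $|\phi|\le1$ from a law specified below. Draw independent uniform signs $\xi_B$. Under the prior labelled $\pm$, draw $\xi_0$ with conditional mean

$$
\pm\,\phi\prod_{B\in\mathcal B}\frac{\xi_B+\delta_B}2 .
$$

Our choices will satisfy

$$
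E(g\phi)\ge c,\qquad Eg\le C,\qquad E(g^2)/H\le C/n,\qquad n^{-1/2}=O(\delta).\tag{S6}
$$

*Separation.* The parameter $-\theta_0$ is a ratio of two averages over cubes. The numerator averages

$$
g\,\bar v\,\delta_0\xi_0\,2^{-J}\prod_B\{1+(2^{|B|}-1)\delta_B\xi_B\}.
$$

Its prior mean is $\pm E(g\phi)\,\bar v\,\delta\,2^{-J}\prod_B2^{|B|-1}$, and its standard deviation is $O(\delta_0n^{-1/2})=o(\delta)$. The denominator is positive and at most the average $\bar g$ of the $g$'s. By (S6), $\bar g\le C$ with probability tending to one. Hence, with prior probability tending to one, $\theta_0\le-c\delta$ under one prior and $\theta_0\ge c\delta$ under the other.

*The mixtures.* Give the statistician a Poisson number of observations with mean $2n\bar g$. There are at least $n$ of them with probability tending to one, so any estimator can be applied to the first $n$. The cubes now yield independent data under each mixture. Given its parameters, a cube has a Poisson count with mean $\tau g$, where $\tau=2n/H$.

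Consider the mixture density of observing $k$ subjects with given data in one cube, relative to the uniform law on $(X,D,Y)^k$. The densities under the two priors differ by

$$
E\Big\{\phi\,e^{-\tau g}\frac{(\tau g)^k}{k!}\Big\}\,\Delta_k.\tag{S7}
$$

Here, with $y_i=v(X_i)\,Y_i\,1\{D_i\ne\emptyset,\ D_i\cap T=\emptyset\}$,

$$
\Delta_k=\Big\{\prod_{i\le k}(1+\delta_0y_i)-\prod_{i\le k}(1-\delta_0y_i)\Big\}\prod_{B\in\mathcal B}E\Big[\frac{\xi_B+\delta_B}2\prod_{i\le k}\{1+\delta_B\xi_Bu(X_i)\chi_B(D_i)\}\Big].
$$

The first factor is at most $C^k\delta_0$ in absolute value. Since $E\xi_B=0$, the factor for $B$ is at most $C^k\delta_B$. Hence $|\Delta_k|\le C^k\delta$.

Clearly $\Delta_0=0$. We also have $\Delta_1=0$. To see this, suppose $y_1\ne0$. Then $u(X_1)=1$ and $D_1$ meets some block $B$, whose factor is $E\{(\xi_B+\delta_B)(1-\delta_B\xi_B)\}/2=0$.

We show below that the mixtures are within $1/4$ in total variation. The two error probabilities of any test then sum to at least $3/4$. Applying this to the test based on the sign of $\tilde\theta$ gives the risk bounds at the scale $\delta$.

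*Part (a).* Choose $H\asymp nK$ with $H\ge300nK$. Draw $j\in\{-K,\dots,K\}$ with probability proportional to $(1+4j^2)^{-2}$, and put

$$
g=1+4j^2,\qquad\phi=(-1)^ja_je^{4\tau j^2},\qquad a_j=\binom{2K}{K+j}\Big/\binom{2K}{K}.
$$

We have $a_j\le\{1-|j|/(2K)\}^{|j|}\le e^{-j^2/(2K)}$ and $4\tau\le1/(2K)$. Hence $|\phi|\le1$, and $\phi=1$ at $j=0$. Therefore

$$
E(g\phi)\ge c\Big\{1-2\sum_{j\ge1}\frac1{4j^2}\Big\}=c\,(1-\pi^2/12)>0 .
$$

Also $Eg\le C$, $E(g^2)\le CK$, and $\delta\asymp(n\log n)^{-\sigma/d}$. Since $\sigma<d/2$, (S6) holds.

For $2\le k\le K$, the expectation in (S7) is proportional to

$$
\sum_{j=-K}^K(-1)^j\binom{2K}{K+j}(1+4j^2)^{k-2}.
$$

This is a difference of order $2K$ of a polynomial of smaller degree, so it vanishes. The mixtures therefore agree on the event that no cube has more than $K$ subjects. Since $\tau g\le K/30$, the complementary event has probability at most $H(e/30)^K\le Hn^{-2}\to0$. This proves (a).

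*Part (b).* Take $g=\phi=1$, so that $X$ is uniform, and take $1/h=\lceil n^{2/(2\sigma+d)}\rceil$. Then $H\ge n$ and $\delta\asymp n^{-2\sigma/(2\sigma+d)}$, so (S6) holds.

Given $k$ subjects in a cube, both mixture densities are at least $c^k$. The squared Hellinger distance between the full mixtures is thus at most

$$
H\sum_{k\ge2}\frac{\tau^k}{k!}C^k\delta^2\le CH\tau^2\delta^2\le C\epsilon^2n^2h^{2\sigma+d}\le C\epsilon^2 .
$$

For small $\epsilon$, the total variation is at most $1/4$. This proves the risk bound.

Finally, suppose that $\tilde\theta$ has the efficient expansion uniformly. Over the constructed laws, ${\rm EIF}$ converges in supremum norm to the fixed function $\varphi=2^J(-1)^{|D|}Y$. With $P_n$ the empirical law, it follows that

$$
\tilde\theta-P_n\varphi=\theta_0-P\varphi+o_P(n^{-1/2}).
$$

Under either prior, $P\varphi$ is an average of $H$ independent terms of size $O(\delta_0)$. The calculation that gave $\Delta_1=0$ shows that they have mean zero. Hence $P\varphi=o_P(n^{-1/2})$, and the statistic $\tilde\theta-P_n\varphi$ equals $\theta_0+o_P(\delta)$. Its sign distinguishes the mixtures with error probabilities tending to zero, which contradicts the total variation bound. ∎
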